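# SUPPORT POINTS NEEDED FOR KULLBACK–LEIBLER DOMINANCE IN TWO-PARAMETER LOGISTIC AND POISSON MODELS

Claude

*Autonomous unpublished manuscript*

Yang and Stufken (2009) showed for the logistic and Poisson models that, at a given parameter value, every design is dominated in Fisher information by a two-point design. We keep that value fixed and ask for dominance in Kullback–Leibler information against a set of alternatives. In the logistic model on a compact interval, two points still suffice if the alternatives are close enough. If all curves with a slope of the correct sign are allowed, no design dominates any other. If the standardized median may move by $R$ and the relative slope lies between $0$ and $B\ge1$, then, for fixed $B$ and a fixed compact interval, the number of points needed is $e^{BR/2}$ up to a factor polynomial in $R$. On the whole line, against all slopes of the correct sign, the best $k$-point replacement for the arcsine design loses a fraction asymptotic to $\pi^2/(12k^2\log2)$ of its information. This constant is the largest among designs with finite mean and support unbounded on both sides. For the Poisson model on a compact interval, exactly two points are needed against slopes of the correct sign, and exactly three against all slopes.

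*Key words and phrases.* Complete class, de la Garza phenomenon, Kullback–Leibler information, locally optimal design, logistic regression, Poisson regression.

**1. Introduction.** For many models with two parameters, Yang and Stufken (2009) proved that any design can be replaced by one with two support points and an information matrix at least as large in the Loewner ordering. This reduces the design problem for all the usual criteria at once. Yang (2010), Dette and Melas (2011), Yang and Stufken (2012) and Dette and Schorning (2013) extended the method to more parameters, always comparing designs by Fisher information.

Fisher information measures how well the true parameter can be told apart from values infinitesimally close to it. At a positive distance this role passes to the Kullback–Leibler information, which gives the error exponent of a best test at a fixed level. It is the basis of the sequential designs of Chernoff (1959) and of the discrimination designs of López-Fidalgo, Tommasi and Trandafir (2007). It also underlies the extended optimality criteria of Pázman and Pronzato (2014) and Burclová and Pázman (2015), which guard against estimates far from the truth. These criteria are still local, in that they use a single guess for the true value. A two-point theorem for Kullback–Leibler information would therefore be a natural strengthening of the results of Yang and Stufken.

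We determine how far this strengthening goes. For the Poisson model on a compact interval, the design that Yang and Stufken construct already dominates against every alternative whose slope has the correct sign. For the logistic model the theorem survives for nearby alternatives, but fails completely for distant ones. The reason is an identity: a certain mixture of alternatives makes all doses equally informative. From it we derive an exponential lower bound on the support size for bounded sets of alternatives, and a lower bound on the information lost with $k$ points. We show that the exponent in the first bound and the constant in the second are best possible.

Large supports are known to occur when the true value is uncertain. Chaloner and Larntz (1989) observed this for Bayesian designs, and Braess and Dette (2007) proved that Bayesian and maximin designs can have arbitrarily many points. Their criteria involve Fisher information at many parameter values, whereas our true value stays fixed. Dette and Titoff (2009) bound the support for individual discrimination problems. We know of no earlier complete class results or lower bounds for the ordering studied here.

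Section 2 defines the ordering and Section 3 collects the tools. The logistic model is treated in Section 4, and the Poisson model and nearby alternatives in Section 5. Section 6 lists what remains open. Two longer proofs are in the Appendix.

**2. Statistical models and Kullback–Leibler information.** Fix the true parameter $\theta_0$. Let $K(c,\theta)$ be the expectation under $\theta_0$ of the log likelihood ratio of $\theta_0$ to $\theta$, for one observation at the design point $c$. The design region $J$ is an interval of positive length, and a design is a probability measure on $J$ with finite first moment. For a design or a signed measure $\xi$, put
$$K_\xi(\theta)=\int K(c,\theta)\,d\xi(c).$$
We say that $\xi^*$ *dominates* $\xi$ on a set $U$ of alternatives if $K_{\xi^*}\ge K_\xi$ on $U$. The Hessian of $K_\xi$ at $\theta_0$ is the Fisher information matrix, so dominance on a neighborhood of $\theta_0$ implies Loewner dominance.

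Let $N(J,U)$ be the least $k$ such that every design on $J$ is dominated on $U$ by a design on $J$ with at most $k$ support points. This many points suffice for every criterion $\inf_{\theta\in U'}w(\theta)K_\xi(\theta)$ with $U'\subset U$ and $w>0$. No smaller number suffices for all of these criteria, as one sees by taking $w$ to be the reciprocal of the information of a given design.

In both examples the linear predictor is $\alpha+\beta x$, with true values $\alpha_0$ and $\beta_0\ne0$. We use the design variable $c=\alpha_0+\beta_0x$ and write an alternative predictor as $z=a+bc$. Thus $\theta=(a,b)$, $b=\beta/\beta_0$ and $\theta_0=(0,1)$. Put $\Theta_+=\{b\ge0\}$. By continuity, dominance on $\Theta_+$ is the same as dominance for all $b>0$.

EXAMPLE 1. In the logistic model the response probability is $P(z)=e^z/(1+e^z)$. Put $\ell(z)=\log\{2\cosh(z/2)\}$, so that $\ell'=P-\frac12$ and $\ell''=\Psi:=P(1-P)$. Then
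$$K(c,\theta)=\ell(z)-z\ell'(c)-H(c),\qquad H(c)=\ell(c)-c\ell'(c).\tag{2.1}$$
Here $H(c)\in(0,\log2]$ is the entropy of the response. Let $\theta_{t,b}=(-bt,b)$ denote the curve with median $t$ and slope $b$. The alternative $(0,0)$ is the flat curve at height $\frac12$. For $R>0$ and $B\ge1$ we consider
$$U(R,B)=\{\theta_{t,b}:|t|\le R,\ 0\le b\le B\}.$$

EXAMPLE 2. In the loglinear Poisson model the mean is $e^z$, and
$$K(c,\theta)=e^{a+bc}-e^c\{1+a+(b-1)c\}.\tag{2.2}$$

The symbols $\lesssim$ and $\gtrsim$ denote inequalities up to a positive absolute constant, and $\kappa$ is a positive absolute constant that may change between occurrences.

**3. The main tools.** The first lemma is the usual equivalence argument, in a form that allows infinitely many constraints.

LEMMA 1. *Let $J$ be compact, let $\mathcal K$ be a relatively compact subset of $C(J)$, and let $\mathcal C$ be its closed convex hull. For every design $\xi$ there are $\varphi\in\mathcal C$ and a design $\xi^*$, supported on the maximizers of $\varphi$, such that $\int f\,d\xi^*\ge\int f\,d\xi$ for all $f\in\mathcal K$.*

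PROOF. The set $\mathcal C$ is compact and the set of designs is weakly compact. By the minimax theorem [Sion (1958)], the function $(\eta,f)\mapsto\int f\,d(\eta-\xi)$ has a saddle point $(\xi^*,\varphi)$, where $\eta$ maximizes and $f$ minimizes. So $\xi^*$ is supported on the maximizers of $\varphi$. The saddle value is nonnegative because $\eta=\xi$ is available. □

The next two lemmas concern the logistic model. For $B\ge1$ define
$$w_B(t)=\frac{\gamma_B}{\cosh t+\cos(\pi/B)},\qquad \gamma_B=\frac{B\sin(\pi/B)}{2\pi(B-1)},\qquad\gamma_1=\frac12 .$$
Define also
$$G(c,t)=\lim_{B\to\infty}K(c,\theta_{t,B})/B=\tfrac12|c-t|-(c-t)\ell'(c).$$
The convergence is uniform in $c$ and $t$.

LEMMA 2. *For all real $c$ and all $B\ge1$,*
$$K(c,(0,0))+\int_{-\infty}^\infty K(c,\theta_{t,B})\,w_B(t)\,dt=\log2\tag{3.1}$$
*and*
$$K(c,(0,0))+\int_{-\infty}^\infty G(c,t)\,\Psi(t)\,dt=\log2.\tag{3.2}$$

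PROOF. Since $K(c,(0,0))=\log2-H(c)$, we must show that both integrals equal $H(c)$. Let $Z$ have density $\Psi$. Then $\mathrm EZ=0$ and $\mathrm E|c-Z|=2\ell(c)$, which gives (3.2).

For $B>1$ we use the known self-decomposability of the logistic law [see Steutel and van Harn (2004)]. The classical formula
$$\int_{-\infty}^\infty\frac{e^{iyt}\,dt}{\cosh t+\cos(\pi/B)}=\frac{2\pi\sinh(\pi y/B)}{\sin(\pi/B)\sinh(\pi y)}$$
shows that $(B-1)w_B$ is a symmetric probability density with characteristic function $B\sinh(\pi y/B)/\sinh(\pi y)$. Let $T$ have this density and be independent of $Z$. Since $Z$ has characteristic function $\pi y/\sinh(\pi y)$, the variable $T+Z/B$ has the law of $Z$. Therefore $\mathrm E\,\ell(B(c-T))=B\ell(c)$, and (2.1) gives $\mathrm E\,K(c,\theta_{T,B})=(B-1)H(c)$. This is (3.1).

The case $B=1$ follows by dominated convergence. Indeed $K(c,\theta_{t,B})\le\{(B-1)c-Bt\}^2/8$, and for $1\le B\le2$ the denominator of $w_B$ is $\gtrsim\{(B-1)^2+t^2\}e^{|t|/2}$. □

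The last lemma will measure the cost of a gap in the support.

LEMMA 3. *Let $f$ be continuous and nonnegative on a closed interval $I$, with $f''=-\sqrt\Psi$ in the interior, and put $\Delta=\int_I\sqrt\Psi$. Then $\int_If\Psi\ge\Delta^3/12$ if $I$ is bounded, and $\int_If\Psi\ge\Delta^3/6$ if $I$ is a half-line.*

PROOF. Use the variable $s=\int_{-\infty}^c\sqrt\Psi\in(0,\pi)$. Then $P=\sin^2(s/2)$, $dc=2\,ds/\sin s$, and $f'(c)=\bar s-s$ for some constant $\bar s$.

If $I=(-\infty,c_1]$, nonnegativity of $f$ forces $\bar s\le0$. Hence $f(t)\ge\int_t^{c_1}s\,dc$ and
$$\int_If\Psi\ge\int_IsP\,dc=\int_0^\Delta s\tan(s/2)\,ds\ge\Delta^3/6.$$
The other half-line follows by symmetry.

If $I$ is bounded, subtracting the chord lets us assume that $f$ vanishes at both ends. Then $\int(s-\bar s)\csc s\,ds=0$. Let $m$ be the midpoint of the range of $s$, where by symmetry $m\le\pi/2$, and put $\tau=\tan(m/2)$. Integration by parts gives
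$$\int_If\Psi=\int(s-m)\tan(s/2)\,ds+(m-\bar s)\int\tan(s/2)\,ds.$$
Both $\tan(s/2)$ and its derivative are convex. So the first integral is at least $(1+\tau^2)\Delta^3/24$ and the second is at least $\tau\Delta$. The function $\omega(y)=\csc(m-y)+\csc(m+y)$ is increasing, whence
$$m-\bar s=\cot m\;\frac{\int_0^{\Delta/2}y\tan y\;\omega(y)\,dy}{\int_0^{\Delta/2}\omega(y)\,dy}\ge\frac{\Delta^2}{12}\cot m .$$
Since $\tau\cot m=(1-\tau^2)/2$, the two bounds add up to $\Delta^3/12$. □

**4. Application to the logistic model.** We begin with unbounded sets of alternatives.

THEOREM 1. *In the logistic model, fix $B\ge1$. If $K_{\xi^*}\ge K_\xi$ at $(0,0)$ and at $\theta_{t,B}$ for all real $t$, then $\xi^*=\xi$. In particular, no design dominates another on $\Theta_+$, and $N(J,\Theta_+)=\infty$ for every $J$.*

PROOF. Put $\mu=\xi^*-\xi$ and $f(t)=K_\mu(\theta_{t,B})$. Since $\mu$ has total mass zero, (3.1) gives
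$$\int f(t)w_B(t)\,dt=-K_\mu(0,0)\le0.\tag{4.1}$$
As $f$ is continuous and nonnegative, it vanishes. Hence $f''(t)=B^2\int\Psi(B(c-t))\,d\mu(c)$ vanishes. The Fourier transform of $\Psi$ has no zeros, so $\mu=0$. □

Take any design with three or more points, and replace it by the two-point design from Theorems 1–3 of Yang and Stufken (2009). By Theorem 1 with $B=1$, the replacement is strictly worse against the flat curve or against some curve parallel to the true one. The next result makes this quantitative for bounded sets of alternatives.

THEOREM 2. *In the logistic model, let $R>0$ and $B\ge1$. Suppose that $\xi^*\ne\xi$ are finitely supported and that $\xi^*$ dominates $\xi$ on $U(R,B)$. If $c_1,\dots,c_n$ are the points at which their weights differ, then*
$$\Lambda:=\sum_{i=1}^n\cosh(Bc_i/2)\gtrsim B^{-1/2}\cosh(BR/2).$$

PROOF. Define $\mu$ and $f$ as in the previous proof, and let $\mu_i$ be the mass of $\mu$ at $c_i$. Then (4.1) holds and $f\ge0$ on $[-R,R]$. Put
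$$s=\cosh^{-2}(Bt/2),\qquad s_0=\cosh^{-2}(BR/2),\qquad y_i=\sinh^2(Bc_i/2).$$
We must show that $\Lambda^2s_0\gtrsim1/B$, so we may assume $\Lambda^2s_0\le1$. Since $\Lambda\ge2$, this gives $s_0\le1/4$.

Using $\sum\mu_i=0$ and $\cosh(x-y)\cosh(x+y)=\cosh^2y+\sinh^2x$, we obtain from (2.1) that
$$f(t)+f(-t)=F(s):=\text{constant}+\sum_i\mu_i\log(1+y_is).$$
With $v=w_B/\gamma_B$, we thus have
$$F\ge0\text{ on }[s_0,1],\qquad\int_0^\infty F(s(t))\,v(t)\,dt\le0.\tag{4.2}$$
If $F$ were constant, it would be zero. Then the analytic function $f$ would vanish on $[-R,R]$, hence everywhere, and $\mu$ would be zero. So the rational function $r(s)=F'(s)/(1+\Lambda^2s)$ has $M:=\max_{[0,1]}|r|>0$.

We first bound the integral of $|F|$ from below. Since $\sum\sqrt{1+y_i}+\sqrt{1+\Lambda^2}\le3\Lambda$, Proposition A.1 gives $|r'|\le270\Lambda^2M$ on $[0,1]$. Hence $|r|\ge M/2$ on an interval $I\subset[0,1]$ of length $1/(540\Lambda^2)$. Put $m=1+\Lambda^2\min I$. On $I$ we have $|F'|\ge Mm/2$ and $s\le m/\Lambda^2$. Thus $\int_I|F|\gtrsim Mm\Lambda^{-4}$, and $s^{1/B-1}\ge\Lambda^{2-2/B}/m$ on $I$.

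For $t\ge0$ we have $v(t)\ge e^{-t}/2\ge s^{1/B}/8$ and $|ds/dt|\le Bs$. Therefore
$$\int_0^\infty|F|\,v\,dt\ge\frac1{8B}\int_I|F(s)|\,s^{1/B-1}\,ds\gtrsim\frac MB\,\Lambda^{-2-2/B}.\tag{4.3}$$

We now bound it from above. On $[0,s_0]$ we have $|F'|\le2M$, so $F\ge-2Ms_0$ there. Also $v(t)\le4e^{-t}$ for $t\ge R$. This is clear for $B\ge2$, and for $B<2$ it follows from $\cosh R\ge s_0^{-1/2}\ge2$. By (4.2), the integral of $|F|v$ is at most twice the integral of the negative part of $Fv$. Since $e^{-R}\le s_0^{1/B}$,
$$\int_0^\infty|F|\,v\,dt\le16Ms_0^{1+1/B}.$$
Comparison with (4.3) gives $\Lambda^2s_0\ge(\Lambda^2s_0)^{1+1/B}\gtrsim1/B$. □

THEOREM 3. *In the logistic model, let $J\subset[-D,D]$ be a compact interval, $R>0$ and $B\ge1$. Then*
$$B^{-1/2}e^{B(R-D)/2}\ \lesssim\ N(J,U(R,B))\ \lesssim\ B^2(1+R)^2e^{BR/2}.$$
*For fixed $J$ and $B$, therefore, $\log N(J,U(R,B))=BR/2+O(\log R)$ as $R\to\infty$.*

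PROOF. The upper bound is proved in the Appendix. Write $N=N(J,U(R,B))$. A design with $N+1$ points is dominated by one with at most $N$ points. Theorem 2 applies to this pair, with $\Lambda\le(2N+1)\cosh(BD/2)$. □

For $B=1$, the number $e^R$ is the largest odds ratio between the true curve and a parallel alternative. Up to logarithmic factors, the support on a fixed compact interval must grow like the square root of that odds ratio.

We next ask how much is lost with a small support. Take $J=\mathbb R$. Let $e_k(\xi)$ be the supremum of the numbers $\lambda$ for which some design $\xi^*$ with at most $k$ points satisfies $K_{\xi^*}\ge\lambda K_\xi$ on $\Theta_+$. By (3.1), $e_k(\xi)\le1$. Its reciprocal is the factor by which the sample size must grow if $k$ points are to match $\xi$ against all these alternatives. Let $\xi_0$ be the *arcsine design*, which has density $\sqrt\Psi/\pi$. Under $\xi_0$ the response probability $P(c)$ has the arcsine law.

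THEOREM 4. *In the logistic model with $J=\mathbb R$, put $\gamma=\pi^2/(12\log2)$.*

(a) *For every $k\ge1$,*
$$\frac1{e_k(\xi_0)}\ge1+\frac{\gamma}{(k-1+\sqrt2)^2}.$$

(b) *For each design $\xi$, $1-e_k(\xi)=O(k^{-2})$. If the support of $\xi$ is unbounded on both sides, then $\limsup_{k\to\infty}k^2\{1-e_k(\xi)\}\le\gamma$.*

*In particular, $k^2\{1-e_k(\xi_0)\}\to\gamma$.*

PROOF. Part (b) is proved in the Appendix. For (a), suppose that $\xi^*$ has $k$ points and that $\mu=\xi^*-\lambda\xi_0$ satisfies $K_\mu\ge0$ on $\Theta_+$, with $\lambda>0$. Fewer points would only strengthen the bound. The function $F(t)=\int G(c,t)\,d\mu(c)$ is continuous and nonnegative, and $F''=\mu$. By (3.2),
$$\int F\Psi=(1-\lambda)\log2-K_\mu(0,0)\le(1-\lambda)\log2.$$

The support of $\xi^*$ cuts the line into two half-lines and $k-1$ bounded intervals. On each of them Lemma 3 applies to $\pi F/\lambda$. The corresponding values $\Delta_0,\dots,\Delta_k$ add up to $\pi$, so Hölder's inequality gives
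$$\int F\Psi\ge\frac\lambda{12\pi}\Big(2\Delta_0^3+2\Delta_k^3+\sum_{i=1}^{k-1}\Delta_i^3\Big)\ge\frac{\lambda\pi^2}{12(k-1+\sqrt2)^2}.$$
The two inequalities prove (a). □

In particular $e_2(\xi_0)<0.831$. A two-point design therefore needs over 20% more observations to match $\xi_0$ on $\Theta_+$, although it needs none to match it in Fisher information. The same holds for suitable finitely supported designs in place of $\xi_0$, since by (b) such designs retain a fraction arbitrarily close to one of the information of $\xi_0$.

**5. Application to the Poisson model and to nearby alternatives.** For (2.2) the smallest complete classes can be found exactly.

THEOREM 5. *Consider the Poisson model on a compact interval $J=[D_1,D_2]$.*

(a) *Every design $\xi$ is dominated on $\Theta_+$ by exactly one design $\xi^*$ with support in a set $\{c^*,D_2\}$. A design of this form is dominated on $\Theta_+$ by no other design. If $\xi^*\ne\xi$, then $K_{\xi^*}(a,b)<K_\xi(a,b)$ whenever $b<0$.*

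(b) *Every design is dominated on $\mathbb R^2$ by exactly one design with support in a set $\{D_1,c^*,D_2\}$. A design of this form is dominated on $\mathbb R^2$ by no other design.*

*Hence $N(J,\Theta_+)=2$ and $N(J,\mathbb R^2)=3$.*

PROOF. For two designs put $\mu=\xi^*-\xi$ and $M(b)=\int e^{bc}d\mu$. Then $M(0)=0$ and
$$K_\mu(a,b)=e^aM(b)-(1+a)M(1)-(b-1)M'(1).$$
Suppose that $K_\mu\ge0$ on $\Theta_+$. Taking $b=0$ and varying $a$ gives $M(1)=0$. Letting $a\to-\infty$ then gives $M'(1)=0$. So dominance on $\Theta_+$ holds exactly when $M(1)=M'(1)=0$ and $M\ge0$ on $[0,\infty)$. Dominance on $\mathbb R^2$ requires in addition that $M\ge0$ everywhere, which forces $M'(0)=0$.

Both $\{1,e^c,ce^c\}$ and $\{1,c,e^c,ce^c\}$ are Chebyshev systems. By the theory of principal representations [Karlin and Studden (1966), Chapter II], some design of the form in (a) has the same integrals as $\xi$ for the first system, and some design of the form in (b) has the same integrals for the second. Let $\xi^*$ be such a design, and suppose $\mu\ne0$.

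By Descartes' rule [Karlin (1968), Chapter 5], the number of real zeros of $M$, counted with multiplicity, is at most the number of sign changes of $\mu$. The measure $\mu$ is nonpositive off the support of $\xi^*$. It thus has at most three sign changes in case (a) and four in case (b), with equality only if $\mu(\{D_2\})>0$. But $M$ has the zeros $0,1,1$ in case (a) and $0,0,1,1$ in case (b). So there are no further zeros, and $M(b)>0$ for large $b$. It follows that $K_\mu=e^aM(b)$ has the sign of $b(b-1)^2$ in case (a) and of $b^2(b-1)^2$ in case (b).

This proves dominance and the claim for $b<0$. It also shows that a design of the stated form is strictly better at $b=2$ than every other design with the same integrals. Since dominance forces those integrals to agree, the remaining claims follow. □

The design in (a) is the one constructed for Theorem 4 of Yang and Stufken (2009). It has the stronger property on $\Theta_+$, and the property is reversed as soon as the slope changes sign. Our last result shows that two points remain sufficient for nearby alternatives in several models.

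THEOREM 6. *Let $J$ be compact and let $K(c,\theta)$ be smooth on $J$ times a neighborhood of $\theta_0\in\mathbb R^2$. Suppose that the Fisher information at $c$ is $\Psi(c)A^T(1,c)^T(1,c)A$ for a fixed nonsingular matrix $A$, where $\Psi>0$ and $(1/\Psi)''''>0$ on $J$. Then $N(J,U)=2$ for every sufficiently small neighborhood $U$ of $\theta_0$.*

PROOF. One point gives a singular information matrix, so $N\ge2$. Apply Lemma 1 to the functions $K(\cdot,\theta)/|\theta-\theta_0|^2$ with $0<|\theta-\theta_0|\le\delta$. In $C^5(J)$, each differs by $O(\delta)$ from $\frac12\Psi(c)\{(1,c)Ae\}^2$ for a unit vector $e$. So every $\varphi$ in their closed convex hull has $(\varphi/\Psi)''''=O(\delta)$. Moreover $\int_J\varphi$, and hence $\max\varphi$, is bounded away from zero for small $\delta$.

For small $\delta$, the nonnegative function $f=(\max\varphi-\varphi)/\Psi$ therefore has $f''''>0$. If it had zeros $c_1<c_2<c_3$, the middle one would be double. The remainder formula for Hermite interpolation would give $f(c)$ the sign of $(c-c_1)(c-c_2)^2(c-c_3)$, which is negative on $(c_1,c_2)$. Thus $\varphi$ has at most two maximizers. □

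Counting zeros through derivatives of $1/\Psi$ is a standard device [see Biedermann, Dette and Zhu (2006)]. The condition holds for the logistic, complementary log-log and probit models, where $1/\Psi$ equals, respectively,
$$2+2\cosh c,\qquad\sum_{j\ge1}\frac{e^{(j-2)c}}{j!},\qquad\int_0^\infty\!\!\int_0^\infty e^{c(s-t)-(s^2+t^2)/2}\,ds\,dt.$$
It also holds for the Michaelis–Menten model with normal errors of known variance on a compact range of positive doses. There $c$ is the mean response and $\Psi$ is proportional to $c^2$.

**6. Discussion.** In the Loewner ordering the logistic and Poisson models both need two points. Against all slopes of the correct sign, the Poisson model on a compact interval still needs two, while the logistic model admits no reduction at all.

The lower bounds concern a class of designs that must serve every criterion. A particular criterion, such as extended $E$-optimality, may have an optimal design with few points. The proofs also use alternatives with slope tending to zero, and we have not found the growth of $N$ when slopes are bounded away from zero. Other open points are the polynomial factor in Theorem 3, the best constant in Theorem 4(b) for designs with bounded support, and whether an identity like (3.1) exists for the probit link.

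## APPENDIX

The first proposition is a Markov inequality of a known type [cf. Borwein and Erdélyi (1995)].

PROPOSITION A.1. *Let $r(s)=Q(s)/\prod_{j=1}^n(1+y_js)$, where $y_j>0$ and $Q$ is a polynomial of degree at most $n$. If $\Lambda\ge\sum_j\sqrt{1+y_j}$, then $\max_{[0,1]}|r'|\le30\Lambda^2\max_{[0,1]}|r|$.*

PROOF. Put $M=\max_{[0,1]}|r|$ and $h_j=\sqrt{1+y_j}$. The map $s=-(1-\zeta)^2/(4\zeta)$ takes the unit circle onto $[0,1]$, and takes $\zeta_j=(h_j-1)/(h_j+1)$ to $-1/y_j$. So $r(s(\zeta))\prod_j(\zeta-\zeta_j)/(1-\zeta_j\zeta)$ is analytic in the unit disc and bounded by $M$.

On the annulus $(2\Lambda-1)/(2\Lambda+1)\le|\zeta|\le1$, the $j$th factor has modulus at least $(2\Lambda-h_j)/(2\Lambda+h_j)\ge e^{-2h_j/\Lambda}$. Hence $|r|\le e^2M$ on the image of the annulus. This image is a filled ellipse with foci $0$ and $1$, and it contains all points within $1/(4\Lambda^2)$ of $[0,1]$. Cauchy's estimate completes the proof. □

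For the logistic model, write $\partial=d/dc$ and define
$$\mathcal Lf=-\partial(\partial+1)^2\{P\cdot(f'/\Psi)'\},\qquad d(t,b)=\min\{1,\ t^2+(b-1)^2\}.$$

PROPOSITION A.2. *There is an absolute constant $C_0\ge6$ such that $\mathcal LK(c,\theta_{t,b})\gtrsim e^{-2c}d(t,b)$ whenever $b\ge0$ and $c\ge C_0(1+|t|)$.*

PROOF. Put $z=b(c-t)$, $u=e^{-c}$, $v=e^{-z}$ and $g=v/(1+v)$. By (2.1),
$$\partial K=b\{P(z)-P(c)\}-\Psi(c)(z-c).\tag{A.1}$$
This gives $-P\cdot(\partial K/\Psi)'=b-P+b\{e^c(g+g')+g'-g\}$, and so
$$\mathcal LK=X+b\{e^c(\partial+1)^2(\partial+2)^2g+\partial(\partial+1)^2(\partial-1)g\},\tag{A.2}$$
where $X=\sum_{j\ge2}j(j-1)^2(-u)^j=2u^2+O(u^3)$. For $b>0$, expanding $g$ yields
$$\mathcal LK=X+\sum_{j\ge1}(-1)^{j-1}b(1-jb)^2\{(2-jb)^2/u+jb(1+jb)\}v^j.\tag{A.3}$$
Note that $v$ lies between the numbers $u^{b(1\pm1/C_0)}$. Below, $o(\cdot)$ refers to $C_0\to\infty$ and is uniform in $b$, $t$ and $c$.

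*Small slopes.* For $b\le1$, the first four derivatives of $g$ are $O(bg)$. So the expression in braces in (A.2) is $e^cg\{4+O(b)\}$. Fix an absolute $b_0\in(0,1)$ so that it is positive for $b\le b_0$. For these $b$ we get $\mathcal LK\ge u^2$.

*Large slopes.* Let $b\ge7/4$. The term $j=1$ in (A.3) is nonnegative. For $C_0\ge14$ the other terms total $O(b^5v^2/u)=O(b^5u^{2+b/7})=o(u^2)$. Again $\mathcal LK\ge u^2$.

*The remaining slopes.* Let $b_0\le b\le7/4$, and put $\varepsilon=1-b$ and $r=v/u$. For large $C_0$ we have $r\ge u$ and $u(1+r)=o(1)$, and hence $u^2(1+r)^3=o(r)$. Regrouping (A.3) gives $\mathcal LK=\sum_{m\ge0}(-u)^mp_m$, where
$$p_m=b\{1-(m+1)b\}^2\{2-(m+1)b\}^2r^{m+1}-mb^2(1-mb)^2(1+mb)r^m+m(m-1)^2.$$
Directly, $p_0\gtrsim\varepsilon^2r$ and $u|p_1|\lesssim\varepsilon^2ru(1+r)=o(\varepsilon^2r)$.

Each $p_m$ vanishes with its gradient at $(r,b)=(1,1)$. So at $b=1$ the polynomial $p_m$ is divisible by $(1-r)^2$, and its $b$-derivative by $1-r$. Taylor's formula in $b$ then gives
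$$|p_m|\lesssim m^\kappa(1+r)^{m-1}\{(1-r)^2+\varepsilon^2(1+r)^2\},\qquad m\ge2.$$
The terms with $m\ge3$ therefore total $o(u^2(1+r)(1-r)^2+\varepsilon^2r)$. Since $p_2=2(1-r)^2(1+2r)$ at $b=1$, the same expansion gives
$$p_2\ge(1+r)(1-r)^2-\kappa\varepsilon^2(1+r)^3.$$
Altogether $\mathcal LK\gtrsim\varepsilon^2u+u^2(1-r)^2$.

Finally, $\log r=\varepsilon c+bt$. If $|\varepsilon|c\le b|t|/2$, then $(1-r)^2\gtrsim\min(1,t^2)$. Otherwise $\varepsilon^2u\gtrsim t^2u/c^2\ge t^2u^2$. The claim follows in both cases. □

PROOF OF THE UPPER BOUND IN THEOREM 3. Let $\mathcal K$ consist of the functions $K(\cdot,\theta_{t,b})/d(t,b)$ with $|t|\le R$, $0\le b\le B$ and $(t,b)\ne(0,1)$. These functions and their derivatives are uniformly bounded on $J$, so Lemma 1 applies. It suffices to bound the number of real zeros of $\varphi'$ for $\varphi$ in the closed convex hull. By symmetry we count only the nonnegative zeros.

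Put $n=B(1+R)$, $C=C_0(1+R)$, $h=\pi\{1-1/(2n)\}/B$ and
$$\Omega=\{c\in\mathbb C:|\operatorname{Im}c|<h\ \text{ or }\ |\operatorname{Re}c|>R+1/(2B)\}.$$
In the strip, $|\operatorname{Im}z|<\pi-\pi/(2n)$, and so $|P(z)|\le n$. In the half-planes, $|\operatorname{Re}z|\ge|z|/\{2B(|c|+R)\}$. Treating $|z|\le1$ and $|z|>1$ separately gives $|P(z)|\lesssim B(|c|+R)$ there. The same bounds hold for $P(c)$.

The function (A.1) and its derivatives in $(t,b)$ are polynomials in $t,b,c,P(c)$ and $P(z)$. It vanishes with its gradient at $(t,b)=(0,1)$. Hence there is an absolute integer $q$ such that $|f'(c)|\le(2n+|c|)^q$ on $\Omega$ for all $f\in\mathcal K$.

By Montel's theorem, $\varphi'$ extends analytically to $\Omega$ with the same bound. By Proposition A.2, the extension satisfies $\mathcal L\varphi(c)\gtrsim e^{-2c}$ for $c\ge C$. Rolle's theorem then shows that $\varphi'$ has at most four zeros in $[C,\infty)$.

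The function $\Phi(c)=\varphi'(c)/\{13n^2(c+4i)\}^q$ is analytic with $|\Phi|\le1$ on $\Omega$. The value $\mathcal L\varphi(C)$ is a combination of $\varphi'(C),\dots,\varphi^{(5)}(C)$ with coefficients $O(e^C)$. Cauchy's estimates therefore give a point $c_0$ with $|c_0-C|\le1$ and $|\Phi(c_0)|\ge e^{-\kappa n}$.

We use two standard facts about an analytic function $\Phi$ bounded by one on the right half-plane, with $|\Phi(w)|\ge e^{-A}$. The Poisson integral of $-\log|\Phi|$ at $w$ is at most $A$. Also, its positive zeros $x_j$ satisfy
$$\sum_j\frac{2x_j\operatorname{Re}w}{|w+x_j|^2}\le\sum_j\log\Big|\frac{w+x_j}{w-x_j}\Big|\le A.\tag{A.4}$$

Apply these facts at $c_0$ in the half-plane $\operatorname{Re}c>R+1/B$. Each zero in $[R+2/B,C]$ contributes $\gtrsim1/n$ to (A.4), so there are $\lesssim n^2$ of them. The boundary segment $|\operatorname{Im}c|\le1/B$ has harmonic measure $\gtrsim1/n$ at $c_0$. It therefore contains a point $c_1$ with $|\Phi(c_1)|\ge e^{-\kappa n^2}$.

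Now map the strip onto the right half-plane by $w=\exp\{\pi c/(2h)\}$. The image of $c_1$ has argument at most $1$ in absolute value. So each zero in $[0,R+2/B]$ contributes to (A.4) at least
$$\tfrac14\exp\{-\pi(R+1/B)/(2h)\}\gtrsim e^{-BR/2}.$$
There are thus $\lesssim n^2e^{BR/2}$ such zeros. Adding the other zeros and the two endpoints of $J$ proves the bound. □

The next proposition uses the averaging idea of Sas (1939) for inscribed polygons. For smooth measures the constant 12 is familiar from McClure and Vitale (1975). For a measure $\sigma$, write $\Gamma_\sigma(t)=\frac12\int|c-t|\,d\sigma(c)$, so that $\Gamma_\sigma''=\sigma$.

PROPOSITION A.3. *Let $\sigma$ be a measure of mass $m>0$ on a compact interval $I$ of length $h$, and let $\tau>0$. There is a measure $\sigma^*$ on $I$, with the same mass and mean and with at most $\{mh/(12\tau)\}^{1/2}+5$ atoms, such that $e=\Gamma_{\sigma^*}-\Gamma_\sigma$ satisfies $e\ge-\tau$ and $\int e=0$. In particular, $e=0$ off $I$ and $\int|e|\le2\tau h$.*

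PROOF. Put $\Gamma=\Gamma_\sigma$ and $\Gamma_0(t)=m|t-\bar c|/2$, where $\bar c$ is the mean. The function $\Gamma-\Gamma_0$ vanishes off $I$, is nondecreasing up to $\bar c$, and is nonincreasing afterwards. Let $I'$ be the interval on which it is at least $\tau$, and let $h'$ be its length. If $I'$ is empty or a point, put $\Gamma_1=\Gamma_0$.

Otherwise interpolate $\Gamma$ linearly on a randomly shifted grid of spacing $\rho=(12\tau h'/m)^{1/2}$. A unit mass at relative position $x$ in a grid cell adds $\rho^2x(1-x)/2$ to the integrated error. The expected integrated error is thus $m\rho^2/12=\tau h'$. Choose a shift for which the error is no larger, and add the endpoints of $I'$ as nodes, which cannot increase it. Let $\Gamma_1$ be this interpolant minus $\tau$ on $I'$, and $\Gamma_0$ elsewhere. Then $\Gamma_1$ is continuous. It is convex because all chords of $\Gamma$ have slopes in $[-m/2,m/2]$.

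In either case $\Gamma_1$ has at most $\{mh/(12\tau)\}^{1/2}+3$ knots, $\Gamma_1-\Gamma\ge-\tau$ and $\int(\Gamma_1-\Gamma)\le0$. Let $\Gamma_2\ge\Gamma$ be obtained by replacing $\Gamma$ with its chord on $I$. Some convex combination of $\Gamma_1$ and $\Gamma_2$ has integrated error zero. Take $\sigma^*$ to be its second derivative. □

PROOF OF THEOREM 4(b). For a continuous function $F$ and $b>0$, put
$$S_F(\theta)=b^2\int F(t)\Psi(a+bt)\,dt.$$
This equals $\ell(a+bc)$ for $F(t)=|c-t|/2$, and it is linear in $\theta$ for affine $F$. So if $F''=\mu$ is a finite signed measure with finite first moment, then
$$K_\mu(\theta)=S_F(\theta)-S_F(\theta_0)-\nabla S_F(\theta_0)\cdot(\theta-\theta_0).\tag{A.5}$$
Let $W(t)=\cosh(t/2)$. Then $S_W=\infty$ for $b\le1/2$, and
$$S_W(\theta)=\frac\pi2\,\frac{\cosh\{a/(2b)\}}{\sin\{\pi/(2b)\}}\quad\text{for }b>1/2.$$
Thus $S_W$ attains its minimum $\pi/2$ at $\theta_0$. We will construct a discrete measure $\xi'$ with $\xi'-\xi=\eta F''$, where $F\ge0$ is close to $W$ on average.

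*Step 1: truncation.* Suppose first that the support of $\xi$ is unbounded on both sides. Put
$$m_0=\frac\pi{2\log2},\qquad W_*(t)=1+\int_0^{|t|}\min(W',m_0/2).$$
Then $W_*(t)\ge m_0|t|/2-\kappa$ and $W_*(t)\gtrsim|t|$.

Let $L$ be a large integer. Choose $L'\ge L$ with $\xi([L',L'+1])>0$, and let $\sigma$ be the normalized restriction of $\xi$ to that interval. Define a continuous function $W_L$ by $W_L=W$ on $[0,L']$ and
$$W_L'(t)=W'(L')-\{W'(L')-m_0/2\}\,\sigma([L',t]),\qquad t>L'.$$
Proceed likewise for $t<0$. Then $W_*\le W_L\le W$, and $W_L''$ has compact support and total mass $m_0$. For small $\eta>0$, the measure $\xi_\eta=\xi+\eta W_L''$ is nonnegative.

*Step 2: discretization.* Divide $[-L,L]$ into cells of length $1/L$. On each cell apply Proposition A.3 to $\xi_\eta$, with $\tau$ equal to $\eta$ times the minimum of $W$ on the cell. Mass at a common endpoint is assigned to just one cell.

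Outside $[-L,L]$, use the cells $\pm[2^iL,2^{i+1}L]$ with $\tau=\eta L^{-1/2}2^iL$, stopping at the first endpoint $T\ge1/\eta$. Collapse each of the two remaining half-lines to its mean. The error on these half-lines is at most $\int_{|c|\ge T}|c|\,d\xi_\eta$ in absolute value. For small $\eta$ this is at most $L^{-1/2}\le\eta L^{-1/2}|t|$.

Call the resulting measure $\xi'$. It has mass $1+\eta m_0$, and $\xi'-\xi=\eta F''$ with $F=W_L+(\Gamma_{\xi'}-\Gamma_{\xi_\eta})/\eta$. On each central cell, $F$ is nonnegative and has the same integral as $W$. For $|t|\ge L$ we have $F\ge(1-\kappa L^{-1/2})W_*$.

Below, $o(1)$ refers to $L\to\infty$, uniformly for $\eta$ below a threshold depending on $L$ and $\xi$. We count the atoms. The terms $\{mh/(12\tau)\}^{1/2}$ for the central cells add up to at most $\{\sqrt{\pi/6}+o(1)\}\eta^{-1/2}$, by the Cauchy–Schwarz inequality and $\int dt/W=2\pi$. The $i$th outer cells have mass $O(2^{-i}/L)$ by Markov's inequality, so their terms add up to $O(L^{-1/4}\eta^{-1/2})$. There are $O(L^2+\log(1/\eta))$ cells in all. Hence $\xi'$ has at most $\{\sqrt{\pi/6}+o(1)\}\eta^{-1/2}$ atoms.

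*Step 3: comparison of information.* We claim that, uniformly for $b>0$,
$$K_{F''}(\theta)\ge-o(1)\min\{|\theta-\theta_0|,|\theta-\theta_0|^2\}.\tag{A.6}$$

On $V=\{|\theta-\theta_0|\le1/4\}$, the kernel $b^2\Psi(a+bt)$ and its derivatives of order at most three are $\lesssim(1+|t|)^3e^{-3|t|/4}$. So $S_{W_L}\to S_W$ in $C^2(V)$ by dominated convergence.

On a central cell, $F-W_L$ has integral zero and $L^1$ norm at most twice that of $W$. These cells therefore contribute $O(1/L)$ to $S_F-S_{W_L}$ in $C^2(V)$. On the $i$th outer cells the $L^1$ norm is at most $2(2^iL)^2$, and on the half-lines $|F-W_L|\le|t|$. These parts contribute $o(1)$. Thus $S_F\to S_W$ in $C^2(V)$. Since $S_W$ is minimal at $\theta_0$, (A.5) gives (A.6) on $V$. It also follows that the tangent plane of $S_F$ at $\theta_0$ is $\pi/2+o(1)(1+|\theta-\theta_0|)$.

The kernel varies by a factor of at most $e^{b/L}$ on a central cell. Hence
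$$S_F(\theta)\ge e^{-b/L}b^2\int_{|t|\le L}W(t)\Psi(a+bt)\,dt+(1-\kappa L^{-1/2})\,b^2\int_{|t|>L}W_*(t)\Psi(a+bt)\,dt.$$
Let $L\to\infty$ and $\theta_L=(a_L,b_L)\to(a,b)$. If $b>0$, Fatou's lemma gives $\liminf S_F(\theta_L)\ge S_W(a,b)\ge\pi/2$. If $b=0$, the right-hand side is at least $\{1-o(1)\}\{m_0\ell(a_L)-\kappa b_L\}$, whose limit is at least $m_0\log2=\pi/2$. So $S_F\ge\pi/2-o(1)$ on bounded sets.

For $|\theta-\theta_0|\ge\rho$ we simply use $S_F\ge0\ge\pi/2-\pi|\theta-\theta_0|/(2\rho)$. As $\rho$ is arbitrary, (A.6) follows off $V$ as well.

*Step 4: conclusion.* Let $\nu$ have unit masses at $\pm1$. The function $K_\nu$ is convex, vanishes with its gradient at $\theta_0$, and has a positive definite Hessian there. So $K_\nu(\theta)\gtrsim\min\{|\theta-\theta_0|,|\theta-\theta_0|^2\}$.

Given $\delta>0$, fix $L$ large. By (A.6), for all small $\eta$ the measure $\xi'+\eta\delta\nu$ has at least the information of $\xi$ on $\Theta_+$. It has mass $1+\eta(m_0+2\delta)$ and at most $(\sqrt{\pi/6}+\delta)\eta^{-1/2}$ atoms. Choose $\eta$ so that the latter number equals $k$, and normalize the measure. This gives
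$$\limsup_{k\to\infty}k^2\{1-e_k(\xi)\}\le(m_0+2\delta)(\sqrt{\pi/6}+\delta)^2.$$
Letting $\delta\to0$ yields the bound $m_0\pi/6=\gamma$.

For an arbitrary design, define $W_L$ instead by continuing $W$ along its tangents beyond $\pm L$. Then $W_L''\ge0$ has mass $2W'(L)$, and still $W_*\le W_L\le W$. The same argument, with $\delta=1$ and $L$ fixed, gives $1-e_k(\xi)=O(k^{-2})$. □
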